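# Principal Components of Sparse Unlabeled Networks: A Conservation Law in Graph Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance explained by the principal components of unlabeled networks depends on how their nodes are aligned. We determine the best attainable scree curves for sparse networks on $n\to\infty$ nodes whose edge sets have asymptotically maximal entropy, when the number of components is small relative to the sample size. This class includes Erdős–Rényi, block and random regular models with attributes. Up to errors $o(n)$ in energy and $o(1)$ in the exponent, the best curves are those in which edge $e$ is explained by the first $n^{2-c_e}$ components, with $c$ in the forest polytope of the network. Hence the area under the curve, on a logarithmic axis, is asymptotically at most the energy of a maximum spanning forest. If local statistics also concentrate, the Fréchet mean is asymptotically a forest. After alignment with the mean or with the first geodesic principal component, $n^{2-\varepsilon}$ components then leave the Fréchet variance asymptotically unexplained. For random cubic graphs, a different alignment explains almost everything with $n^{4/3+\varepsilon}$ components. For sparse simple graphs, with no entropy assumption, we bound the area above the curve from below by the entropy of the unlabeled network.

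*Keywords:* Network-valued data, Graph Space, Geodesic Principal Components, Fréchet Mean, Forest Polytope

## 1 Introduction

In many studies each statistical unit is a whole network, and the nodes of different units do not correspond. A natural sample space for such data is Graph Space, the quotient of the adjacency arrays by node permutations (Jain and Obermayer, 2009; Kolaczyk et al., 2017; Calissano et al., 2020). Dimension reduction in this space has two stages: choose a representative of each network, then apply principal component analysis (PCA) to the representatives.

Guo et al. (2019) choose representatives by aligning with the Fréchet mean, which gives tangent PCA. Calissano et al. (2020), building on Huckemann et al. (2010), define geodesic principal components (GPCs). Their Align All and Compute (AAC) algorithm aligns the data with a generalized geodesic and reads all components from one PCA. They prove local optimality for the first component and regard the others as heuristic. Maignant et al. (2025) propose an alternative that is easier to interpret. To our knowledge, it is not known how much variance such components can explain, or what is lost by using one alignment for all of them.

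We answer both questions asymptotically for sparse networks whose edge sets have almost maximal entropy, which we call *diffuse*. Throughout, the upper bounds on explained variance concern $o(k)$ components, where $k$ is the sample size. The main result, Theorem 4, describes the best scree curves over all alignments in terms of the forest polytope. An alignment has one spanning forest to spend. It can spend all of it on the mean, or spread it over more edges that are explained by later components, but the total is conserved (Corollary 5). When local statistics concentrate, the Fréchet mean and the first GPC each exhaust this budget (Theorem 6 and Corollary 7). The later components of tangent PCA, and of AAC at its global optimum, can then be worse than an optimal subspace by a power of $n$ in dimension. Theorem 9 gives an entropy bound for sparse simple graphs that need not be diffuse.

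The closest earlier results are combinatorial. Ding et al. (2022) find the maximal overlap of two independent Erdős–Rényi graphs with polynomially growing degrees. A recent preprint (arXiv:2612.40189) shows that at constant degree the overlap of two independent graphs is governed by spanning forests, which is the two-graph, unweighted counterpart of Theorem 6. Alon and Capalbo (2008) and Alon et al. (2023) construct universal graphs with $n^{2-1/\rho+o(1)}$ edges for bounded-degree graphs of density $\rho$, and obtain matching lower bounds by counting. Such graphs give *coordinate* subspaces at *one* scale. Our Lemma 3 adapts their product construction and matches small components by type, as Newman and Sohler (2013) do. The main new step is the converse, which covers all data-dependent subspaces and couples all scales under a single alignment.

Section 2 fixes the setting and Section 3 contains the deterministic geometry. Section 4 presents the statistical results, and Section 5 works them out for standard models. The longer proofs are in the Appendix.

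## 2 Graph Space

Fix $p\ge1$. A network is an array $x\in X=(\mathbb R^p)^{n\times n}$, with node attributes on the diagonal. The group $T$ of node permutations acts on $X$, and Graph Space is $X/T$ with distance $d([x],[y])=\min_{t\in T}\|tx-y\|$. Directed and multi-layer networks are included.

For a pair $e=\{u,v\}$ of distinct nodes, let $w_e=|x_{uv}|^2+|x_{vu}|^2$. The *skeleton* of $x$ is the graph $G(x)=\{e:w_e>0\}$; we identify graphs with their edge sets. The *energy* of $x$ on a set $F$ of pairs is
$$w(x,F)=\sum_v|x_{vv}|^2+\sum_{e\in F}w_e .$$
The *load* of a node is $\ell_v=\deg v+|x_{vv}|^2+\sum_{e\ni v}w_e$.

Let $x_1,\dots,x_k$ be a sample, and write $\operatorname{avg}$ for the average over $i=1,\dots,k$.

**Definition 1.** An *alignment* is any $\tau=(t_1,\dots,t_k)\in T^k$, possibly depending on all the data. Its *residual* and *explained energy* with $m$ components are
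$$R_\tau(m)=\min_{A}\operatorname{avg}\operatorname{dist}(t_ix_i,A)^2,\qquad S_\tau(m)=\operatorname{avg}\|x_i\|^2-R_\tau(m),$$
where $A$ ranges over the affine subspaces of $X$ of dimension at most $m$.

Thus $S_\tau(m)$ is the squared norm of the aligned mean plus the $m$ largest eigenvalues of the aligned covariance matrix. We call $S_\tau$ the *scree curve*. The Fréchet variance is $\sigma^2=\min_\tau R_\tau(0)$, and the first GPC has residual $\min_\tau R_\tau(1)$. Tangent PCA uses an alignment that attains the first minimum. AAC seeks one that attains the second.

A *population* is a sequence of laws of a random $x\in X$, indexed by $n$. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms.

**Definition 2.** A population is

- *sparse* if $\lim_{L\to\infty}\limsup_n\frac1n\mathbb E\sum_v\ell_v1\{\ell_v>L\}=0$;
- *diffuse* if $\operatorname{Ent}(G(x))\ge\mathbb E|G(x)|\log n-o(n\log n)$;
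- *homogeneous* if $\operatorname{Var}\big(\frac1n\sum_vf(x,v)\big)\to0$ for every bounded, measurable, isomorphism-invariant function $f$ of the attributed ball of fixed radius around $v$.

Diffuseness concerns only the skeleton. It is enough that it holds for some way of labeling the nodes.

**Example 1.** If $\mathbb P(G(x)=A)\le(C/n)^{|A|}$ for all $A$, then $\operatorname{Ent}(G(x))\ge\mathbb E|G(x)|\log(n/C)$. So Erdős–Rényi graphs, block models with edge probabilities at most $C/n$, and mixtures of these are diffuse. Uniform $d$-regular graphs are diffuse because there are $\exp(\frac{dn}2\log n+O(n))$ of them (Bender and Canfield, 1978). With fixed parameters and i.i.d. nonzero square-integrable edge weights, each of the three models is sparse. Each is also homogeneous, by local convergence in probability (van der Hofstad, 2024).

From now on the $x_i$ are independent draws from the population, $n\to\infty$, and $k=k_n\to\infty$ at any rate. "Whp" means with probability tending to one. Since $k-1$ components fit any sample, we fix a cap $M=M_n\to\infty$ with $M=o(k)$, and set
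$$m(\theta)=\min\{n^{2-\theta},M\},\qquad 0\le\theta\le1 .$$

## 3 On the geometry of sparse networks

### 3.1 The forest polytope

For an edge set $A$, let $r(A)$ be the number of edges in a spanning forest of $A$. The *forest polytope* $\mathcal P(x)$ is the convex hull of the indicator vectors of the forests in $G(x)$. For $c\in\mathcal P(x)$, define
$$\Psi(x,c,\theta)=w\big(x,\{e\in G(x):c_e\ge\min(\theta,1)\}\big),\qquad \Phi(x)=\max_{F\text{ a forest}}w(x,F).$$
Then
$$\int_0^1\Psi(x,c,\theta)\,d\theta=\sum_v|x_{vv}|^2+\sum_ec_ew_e\le\Phi(x).\tag{1}$$

We use the following theorem of Edmonds (1970). The polytope $\mathcal P(x)$ consists of the vectors $c\ge0$ with $c(A):=\sum_{e\in A}c_e\le r(A)$ for all $A\subset G=G(x)$. Moreover, for every $c\in[0,1]^G$ there is $c'\in\mathcal P(x)$ with $c'\le c$ and
$$\sum_e(c_e-c_e')=\operatorname{ex}(G,c):=\max_{A\subset G}\big(c(A)-r(A)\big).\tag{2}$$

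Let $\operatorname{cyc}(G)$ be the largest number of node-disjoint cycles in $G$, and let $G[U]$ be the subgraph induced on $U$. Then
$$\operatorname{ex}(G,c)\le\max_{U}\big(c(G[U])-|U|\big)+\operatorname{cyc}(G).\tag{3}$$
Indeed, tree components of $A$ contribute at most zero in (2) and can be dropped. If the remaining components cover the node set $U$, then $r(A)\ge|U|-\operatorname{cyc}(G)$.

For the rest of this section fix $L\ge1$ and $\delta>0$. Let $\mathcal Y$ be the set of networks with all loads at most $L$ and all scalar entries in $\delta\mathbb Z$. It is $T$-invariant, and $|\mathcal Y|\le n^{Cn}$. Every $x\in\mathcal Y$ satisfies $\|x\|^2\le Ln$ and $\|x\|_1\le\sqrt p\,(L+1)n$. The letter $C$ denotes constants independent of $n$ and $k$. We put $\omega=\sqrt{\log n}$ and write $P_W$ for the orthogonal projection onto $W$.

### 3.2 Subspaces and host graphs

The first lemma replaces an arbitrary subspace by a short list of graphs. Its proof uses the perceptron method for covering numbers (Zhang, 2002). A related bound for the coordinate level sets of a subspace appears in Tikhomirov (2026).

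**Lemma 1.** *For every $\eta>0$ there is $C$ with the following property. For each linear subspace $W\subset X$ there is a family $\mathcal H(W)$ of at most $e^{Cn\omega}$ graphs, each with at most $\omega\dim W+Cn$ edges, such that every $x\in\mathcal Y$ satisfies*
$$\|P_Wx\|^2\le w(x,H)+\eta n\quad\text{for some }H\in\mathcal H(W).$$

*Proof.* Let $(b_\xi)$ be the standard basis of $X$. Call a coordinate $\xi$ *heavy* if $\|P_Wb_\xi\|^2>1/\omega$, and *light* otherwise. Since $\sum_\xi\|P_Wb_\xi\|^2=\dim W$, at most $\omega\dim W$ coordinates are heavy.

Put $y=P_Wx$, fix $\beta>0$, and start from $z=0$. While some light $\xi$ has $|y_\xi-z_\xi|>\beta$, add $\pm\beta\omega P_Wb_\xi$ to $z$, using the sign of $y_\xi-z_\xi$. Because $y-z\in W$, we have $\langle y-z,P_Wb_\xi\rangle=y_\xi-z_\xi$. Each step therefore lowers $\|y-z\|^2$ by at least $2\beta^2\omega-\beta^2\omega$. The process stops within $Ln/(\beta^2\omega)$ steps, so the number of possible final vectors $z$ is at most
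$$(2pn^2+1)^{Ln/(\beta^2\omega)}\le e^{Cn\omega}.$$

The final vector has $\|z\|\le2\|y\|$, so at most $4Ln/\beta^2$ of its coordinates exceed $\beta$ in absolute value. Let $H$ consist of the pairs that carry one of these coordinates or a heavy coordinate. It depends only on $W$ and $z$. On the pairs outside $H$ we have $|y_\xi|\le2\beta$. Using $2x_\xi y_\xi-y_\xi^2\le x_\xi^2$ on $H$ and on the diagonal, we get
$$\|P_Wx\|^2=\sum_\xi(2x_\xi y_\xi-y_\xi^2)\le w(x,H)+4\beta\|x\|_1 .$$
Now choose $\beta$ small. □

### 3.3 Alignments built from forests

The next lemma is a randomized form of Borůvka's algorithm.

**Lemma 2.** *Let $G$ be a weighted graph of maximum degree at most $L$, and let $h\ge1$. There are a random maximum-weight spanning forest $F^*$ and a subforest $F\subset F^*$ such that $\mathbb E|F^*\setminus F|\le(3/4)^hn$ and every component of $F$ has at most $K(L,h)$ nodes. The component of a node is determined by a ball of radius $\rho(L,h)$ around it, together with i.i.d. labels on the nodes and edges of that ball.*

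*Proof.* Break ties between weights by i.i.d. edge labels, which determines $F^*$. Start from singletons and perform $h$ rounds. In each round every component tosses a fair coin, using the coin for that round of its node with the smallest label. A component showing tails selects its heaviest outgoing edge, if it has one. The edge is added when the component at its other end shows heads.

Every selected edge is the heaviest across a cut, so it belongs to $F^*$. Components merge in stars, so a bound $K$ on their size becomes at most $K(1+LK)$ after one round. Locality follows by induction on the rounds.

Call a component *open* if it has an outgoing edge. An open component is absorbed with probability $1/4$ in each round. The expected final number of open components is thus at most $(3/4)^hn$, and their number bounds $|F^*\setminus F|$. □

**Lemma 3.** *For every $\varepsilon>0$ there is $C$ such that, for large $n$, there are linear subspaces $W_*$ and $W_\theta$ $(0\le\theta\le1)$ with $\dim W_*\le C$, $\dim W_\theta\le Cn^{2-\theta}$, and the following property. For every $x\in\mathcal Y$ and $c\in\mathcal P(x)$, a single $t\in T$ satisfies*
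$$\|P_{W_*}tx\|^2\ge\Psi(x,c,1)-\varepsilon n,\qquad\|P_{W_\theta}tx\|^2\ge\Psi(x,c,\theta+\varepsilon)-\varepsilon n\quad\text{for all }\theta .$$

*Proof.* Fix $\eta\le1$ with $5L\sqrt\eta\le\varepsilon$. We choose constants $a$, $h$ and $\Lambda$, in this order.

*Step 1: partitions.* Write $c$ as the expected indicator vector of a random forest, and draw independent copies $F_1,\dots,F_a$. Let $\nu(e)$ be the number of copies containing $e$. Chebyshev's inequality gives $\mathbb P(\nu(e)<a(c_e-\varepsilon))\le1/(4a\varepsilon^2)$. If $c_e=1$, then $\nu(e)=a$.

Apply Lemma 2 to each $F_j$. The components obtained form a partition $\Pi_j$ of the nodes into *blocks* of size at most $K$. Call an edge *bad* if $\nu(e)<a(c_e-\varepsilon)$ or if it was dropped from some $F_j$. The expected number of bad edges is at most $Ln/(8a\varepsilon^2)+a(3/4)^hn$, which is at most $\eta n$ for suitable $a$ and $h$. Fix an outcome with at most $\eta n$ bad edges.

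*Step 2: templates.* A *piece* is a nonempty intersection of $a$ blocks, one from each partition. Its *type* is the isomorphism class of the restriction of $x$ to it. The number $\Theta$ of possible types does not depend on $n$. Let $n_\kappa$ be the number of pieces of type $\kappa$.

Put $q=\lfloor(n/\Lambda)^{1/a}\rfloor$ and $N=q^a$, so that $\Lambda\le n/N\le2\Lambda$ for large $n$. Among the $n$ positions, fix $N$ disjoint *cells* of size $\lfloor n/N\rfloor$, indexed by *addresses* in $\{1,\dots,q\}^a$. In each cell lay out $s_\kappa=\lfloor n_\kappa/N\rfloor$ disjoint *slots* for each type $\kappa$, in a way that depends only on the vector $(s_\kappa)$. The slots fit because $\sum_\kappa s_\kappa|\kappa|\le n/N$.

Let $y$ be the network that carries a copy of $\kappa$ on every slot of type $\kappa$ and is zero elsewhere. As $x$ and $c$ vary, at most $(2\Lambda+1)^\Theta$ networks $y$ arise. Let $W_*$ be their span.

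*Step 3: placement.* Give each block of each $\Pi_j$ an independent uniform color in $\{1,\dots,q\}$. The address of a piece is the list of colors of its $a$ blocks. Pieces that share no block have independent addresses. A piece shares a block with at most $aK$ others, and two distinct pieces both have a given address with probability at most $1/(Nq)$. So the number $Z$ of pieces of type $\kappa$ with a given address satisfies, for large $n$,
$$\mathbb EZ=\frac{n_\kappa}N,\qquad\operatorname{Var}Z\le\frac{n_\kappa}N\Big(1+\frac{aK}q\Big)\le4\Lambda .$$
Hence $\mathbb E(Z-s_\kappa)_+\le1+2\sqrt\Lambda$.

Map each piece isomorphically onto a slot of its type in the cell with its address, as long as one is free. The expected number of unplaced nodes is at most $N\Theta K(1+2\sqrt\Lambda)$, which is at most $\eta n$ for large $\Lambda$. Fix a coloring with at most $\eta n$ unplaced nodes, and send these to the remaining positions arbitrarily. This defines $t$. Since $Ns_\kappa\le n_\kappa$, the empty slots cover at most $\eta n$ positions.

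*Step 4: estimates.* Call an edge *good* if it is not bad and both its ends are placed. The other edges and the attributes of unplaced nodes have total energy at most $2L\eta n$.

Let $H_j$ be the set of pairs of positions whose cells have addresses agreeing in at least $j$ coordinates. Then $|H_j|\le2^an^2q^{-j}\le Cn^{2-j/a}$. Let $W_\theta$ be the coordinate subspace of the diagonal and of $H_{\lceil a\theta\rceil}$. A good edge with $c_e\ge\min(\theta+\varepsilon,1)$ has $\nu(e)\ge a\theta$, so $t$ maps it into $H_{\lceil a\theta\rceil}$. This proves the second inequality.

Let $z$ keep the entries of $tx$ whose two indices lie in the same filled slot, and be zero elsewhere. A good edge with $c_e=1$ lies inside a piece, so $\|z\|^2\ge\Psi(x,c,1)-2L\eta n$. Also $\|y-z\|^2\le L\eta n$, and $\|tx-z\|^2=\|x\|^2-\|z\|^2\le Ln$. The triangle inequality gives
$$\|tx-y\|^2\le\|x\|^2-\Psi(x,c,1)+5L\sqrt\eta\,n .$$
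As $y\in W_*$, the first inequality follows. □

**Remark 1.** Once the forests are supplied, this is a randomized polynomial-time procedure. It only matches networks with at most $K$ nodes.

## 4 Statistics

### 4.1 The attainable scree curves

For $\mathbf c=(c_1,\dots,c_k)$ with $c_i\in\mathcal P(x_i)$, write $\Psi_{\mathbf c}(\theta)=\operatorname{avg}\Psi(x_i,c_i,\theta)$. Write also $\bar\Phi=\operatorname{avg}\Phi(x_i)$.

**Theorem 4.** *Let the population be sparse and let $\varepsilon>0$. There is a constant $C$ such that the following hold whp.*

*(a) For every $\mathbf c$ there is an alignment $\tau$ such that $S_\tau(C)\ge\Psi_{\mathbf c}(1)-\varepsilon n$ and*
$$S_\tau(Cn^{2-\theta})\ge\Psi_{\mathbf c}(\theta+\varepsilon)-\varepsilon n\quad\text{for all }\theta\in[0,1].$$

*(b) If the population is also diffuse, then for every alignment $\tau$ there is $\mathbf c$ such that*
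$$S_\tau(m(\theta))\le\Psi_{\mathbf c}(\theta-\varepsilon)+\varepsilon n\quad\text{for all }\theta\in[0,1].$$

*Proof.* See Appendix. □

**Corollary 5** (Conservation law). *For a sparse diffuse population,*
$$\max_\tau\int_0^1S_\tau(m(\theta))\,d\theta=\bar\Phi+o_P(n).$$

*Proof.* By (1),
$$\int_0^1\Psi_{\mathbf c}(\theta-\varepsilon)\,d\theta\le\bar\Phi+\varepsilon\operatorname{avg}\|x_i\|^2 ,$$
and $\operatorname{avg}\|x_i\|^2=O_P(n)$. So Theorem 4(b) gives the upper bound. For the lower bound, apply Theorem 4(a) to the indicator vectors of maximum spanning forests, and note that $m(\theta)\ge C$ for large $n$. □

### 4.2 The Fréchet mean

**Theorem 6.** *For a sparse, diffuse and homogeneous population,*
$$\sigma^2=\operatorname{avg}\|x_i\|^2-\bar\Phi+o_P(n).$$
*Moreover, every Fréchet mean is within distance $o_P(\sqrt n)$ of a network whose skeleton is a forest.*

*Proof.* See Appendix. □

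### 4.3 Geodesic principal components

By Theorem 6, the mean alone attains the maximum in Corollary 5. This leaves nothing for later components.

**Corollary 7.** *For a sparse, diffuse and homogeneous population, uniformly in $\tau$ and $\theta\in[0,1]$,*
$$\theta R_\tau(m(\theta))+(1-\theta)R_\tau(1)\ge\sigma^2-o_P(n).\tag{4}$$
*In particular:*

*(i) No alignment and no affine subspace of dimension at most $\min(n,M)$ improves on the Fréchet variance by more than $o_P(n)$.*

*(ii) If $\tau$ puts the data in optimal position with respect to a Fréchet mean or a first GPC, then $R_\tau(m(\theta))=\sigma^2+o_P(n)$ for every fixed $\theta>0$.*

*Proof.* Corollary 5 and Theorem 6 give $\int_0^1R_\tau(m(s))\,ds\ge\sigma^2-o_P(n)$. The integrand is at most $R_\tau(m(\theta))$ for $s\le\theta$, and at most $R_\tau(1)$ everywhere. This proves (4). For (i), take $\theta=1$. In (ii) we have $R_\tau(m(\theta))\le R_\tau(1)\le\sigma^2$, and (4) gives the reverse bound. □

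Optimizing the alignment for the intended dimension leads to a different answer. Let $\Phi_\theta(x)$ be the largest value of $w(x,F)$ over the $F\subset G(x)$ such that $\theta|A|\le r(A)$ for all $A\subset F$. Put $\bar\Phi_\theta=\operatorname{avg}\Phi_\theta(x_i)$. For $\theta=1/j$, the admissible $F$ are exactly the unions of $j$ forests (Nash-Williams, 1964).

**Corollary 8.** *Let the population be sparse and diffuse. Fix $\theta\in(0,1)$ and $0<\varepsilon<\min(\theta,1-\theta)$, and suppose that $n^{2-\theta}=o(k)$. Then whp*
$$\bar\Phi_{\theta+\varepsilon}-\varepsilon n\le\max_\tau S_\tau(n^{2-\theta})\le\bar\Phi_{\theta-\varepsilon}+\varepsilon n .$$

*Proof.* Take $M=n^{2-\theta}$. For $c\in\mathcal P(x)$, the set $\{e:c_e\ge\theta-\varepsilon\}$ is admissible for $\Phi_{\theta-\varepsilon}$, so Theorem 4(b) gives the upper bound. For the lower bound, take $c_i=(\theta+\varepsilon)1_{F_i}$, with $F_i$ attaining $\Phi_{\theta+\varepsilon}(x_i)$. Apply Theorem 4(a) with tolerance $\varepsilon/2$ at the point $\theta+\varepsilon/2$. □

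### 4.4 Populations that are not diffuse

Without diffuseness, the entropy of the unlabeled network still obstructs dimension reduction.

**Theorem 9.** *For every sparse population of simple graphs, represented by symmetric $0/1$ matrices,*
$$\mathbb E\min_\tau\int_0^1R_\tau(m(\theta))\,d\theta\ge\frac{2\operatorname{Ent}([x])}{\log n}-o(n).$$

*Proof.* See Appendix. □

## 5 Case studies

The following examples are derived from the theorems and involve no simulation.

### 5.1 Case study 1: Random regular networks

Let $x$ be a uniform $d$-regular simple graph with $d\ge3$ fixed. Take $k\ge n^2$ and $M=n^2/\log n$. Each component of $G=G(x)$ contains a cycle, and $\mathbb E\operatorname{cyc}(G)=o(n)$ by Lemma 12 below. Hence $\|x\|^2=dn$, $\bar\Phi=2n-o_P(n)$ and $\sigma^2=(d-2)n+o_P(n)$.

The constant vector $c=2/d$ satisfies $c(G[U])\le|U|$. By (2) and (3), it is within $\ell_1$ distance $\operatorname{cyc}(G)$ of $\mathcal P(x)$. Theorem 4(a) then gives an alignment whose residual is $o_P(n)$ with $n^{2-2/d+\varepsilon}$ components. The exponent is optimal, by Corollary 8 and the bound $\Phi_\theta\le2n/\theta$.

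For cubic graphs, $n^{4/3+\varepsilon}$ components thus explain almost all the variance. Tangent PCA, and AAC at a global optimum, still have residual $\sigma^2+o_P(n)$ with $n^{2-\varepsilon}$ components. The conflict also runs the other way. By (4), an alignment with residual $o_P(n)$ in dimension $n^{4/3+\varepsilon}$ has $S_\tau(1)\le9\varepsilon n+o_P(n)$, while the best alignment has $S_\tau(1)=2n+o_P(n)$.

Finally, $\operatorname{Ent}([x])\ge\operatorname{Ent}(G)-\log n!=(d/2-1)n\log n-O(n)$. So Theorem 9 is asymptotically an equality for this population.

### 5.2 Case study 2: Networks with and without communities

Let $x$ be an Erdős–Rényi graph with mean degree $d>1$, and let $u<1$ solve $u=e^{-d(1-u)}$. The graph has $(u-du^2/2)n+o_P(n)$ components, so Theorem 6 gives
$$\sigma^2=(1-u)\big(d(1+u)-2\big)n+o_P(n).$$

Now suppose that each subject, with probability $1/2$, has instead two equal communities with mean degree $d$ and no edges between them. Both groups have the same Poisson tree as local limit. The mixture is therefore sparse, diffuse and homogeneous, with the same asymptotic value of $\sigma^2$. The groups are easy to tell apart by counting giant components. Nevertheless, by Corollary 7(i), no subspace of dimension at most $\min(n,M)$ explains a nonvanishing fraction of the Fréchet variance.

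## 6 Discussion and conclusion

For sparse diffuse populations, the forest polytope describes what alignment can contribute to PCA. In the homogeneous case, fitting the first component well uses the whole contribution. An alignment should therefore be chosen for the dimension in which it will be used. A flat scree curve after alignment with the mean does not show that a population resists linear approximation, as the cubic example demonstrates.

The results have limits. They are asymptotic, the constants are large, and we give no rates that are useful for small networks. Networks of growing average degree are not covered. Theorem 4(b) needs an assumption such as diffuseness, since a population concentrated on one cubic graph has zero residual. For populations that share a reproducible skeleton, only Theorem 4(a) and, for simple graphs, Theorem 9 are available in general. Inequality (4) applies to every output of AAC, but Corollary 7(ii) concerns global optima, and we do not determine which local optimum the algorithm reaches.

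## Appendix: Proofs of Theorems 4, 6 and 9

### Reduction to bounded networks

Given $L$ and $\delta$, form $x'\in\mathcal Y$ from $x$ in two steps. Set to zero the rows and columns of the nodes with $\ell_v>L$. Then round every entry toward zero to a multiple of $\delta$. Note that $G(x')\subset G(x)$. Primes will mark quantities computed from the $x_i'$.

**Lemma 10.** *For a sparse population there is $B$ such that $\operatorname{avg}\|x_i\|^2\le Bn$ whp. For every $\varepsilon>0$ there are $L$ and $\delta$ such that, whp, replacing each $x_i$ by $x_i'$ changes $R_\tau(m)$, $S_\tau(m)$ and $\operatorname{avg}w(x_i,F_i)$ by at most $\varepsilon n$, uniformly in $\tau$, $m$ and the sets $F_i$.*

*Proof.* Let $Z_L=\frac1n\sum_v\ell_v1\{\ell_v>L\}$. For $L'>L$, the variable $Z_L-Z_{L'}$ is bounded by $L'$, and $Z_{L'}$ has small mean when $L'$ is large. So the sample average of $Z_L$ differs from its mean by $o_P(1)$. We have
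$$\|x\|^2\le(L+Z_L)n,\qquad\|x-x'\|^2\le\big(Z_L+p(L+1)\delta^2\big)n .$$
The first inequality gives $B$. The second shows that $\Delta^2:=\operatorname{avg}\|x_i-x_i'\|^2$ is whp at most any prescribed multiple of $n$, if $L$ is large and then $\delta$ is small.

The distance to an affine subspace is $1$-Lipschitz, so $|R_\tau(m)^{1/2}-R'_\tau(m)^{1/2}|\le\Delta$. Also
$$0\le w(x,F)-w(x',F)\le\|x\|^2-\|x'\|^2\le2\|x\|\,\|x-x'\|.$$
Each of the changes is therefore at most $4\sqrt{Bn}\,\Delta$. □

### Proof of Theorem 4

Part (a) follows from Lemmas 3 and 10, because a point of $\mathcal P(x)$ restricts to a point of $\mathcal P(x')$.

For part (b) we introduce three terms.

- A *code* is a function $\gamma$ from pairs of nodes to $[0,1]$ with $\sum_en^{\gamma(e)}\le Cn^2\omega$.
- A *book* is a set of at most $e^{Cn\omega}$ codes.
- A *library* is a nonrandom family of $\exp(o(kn\log n))$ books, with one constant $C$ for all of them.

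**Lemma 11.** *Fix $L$, $\delta$, $\eta>0$ and an integer $a\ge1$. There is a library with the following property. For every sample in $\mathcal Y$ and every alignment $\tau$, some book contains codes $\gamma_1,\dots,\gamma_k$ with*
$$S_\tau(m(j/a))\le\operatorname{avg}w\big(t_ix_i,\{e:\gamma_i(e)\ge j/a\}\big)+2\eta n,\qquad j=1,\dots,a .$$

*Proof.* We use the row-sampling theorem of Frieze et al. (2004), in the form given by Deshpande et al. (2006). For a matrix $A$ with best rank-$l$ approximation $A_l$, and for any $s\ge1$, there are at most $s$ rows of $A$ whose span contains the rows of a matrix $\tilde A$ with
$$\|A-\tilde A\|_F^2\le\|A-A_l\|_F^2+\tfrac ls\|A\|_F^2 .$$

Apply it to the matrix with rows $t_ix_i$, with $l=\lfloor m(j/a)\rfloor+1$ and $s=s_j=\lceil Ll/\eta\rceil$. An affine subspace of dimension $l-1$ lies in a linear subspace of dimension $l$, and $\|A\|_F^2\le kLn$. We obtain a subspace $W_j$, spanned by at most $s_j$ elements of $\mathcal Y$, with
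$$S_\tau(m(j/a))\le\operatorname{avg}\|P_{W_j}t_ix_i\|^2+\eta n .$$
There are at most $\exp(CMn\log n)=\exp(o(kn\log n))$ possible tuples $(W_1,\dots,W_a)$.

To each tuple associate the book of all functions
$$\gamma(e)=\max\{j/a:e\in H_j\},\qquad H_j\in\mathcal H(W_j),$$
where the maximum of the empty set is $0$. By Lemma 1 there are at most $e^{Cn\omega}$ such functions, and $|H_j|\le Cn^{2-j/a}\omega$. Hence
$$\sum_en^{\gamma(e)}\le n^2+\sum_jn^{j/a}|H_j|\le Cn^2\omega ,$$
so they are codes. For each $i$, choose the graphs $H_j$ that Lemma 1 provides for $t_ix_i$. Since $H_j\subset\{\gamma\ge j/a\}$, the claim follows. □

For a book $\mathcal B$, put $\operatorname{ex}_{\mathcal B}(G)=\max_{\gamma\in\mathcal B,\,t\in T}\operatorname{ex}(G,\gamma\circ t)$.

**Lemma 12.** *For a sparse diffuse population, $\mathbb E\operatorname{cyc}(G(x))=o(n)$. Moreover, for every library $\mathcal L$,*
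$$\mathbb E\max_{\mathcal B\in\mathcal L}\operatorname{avg}\operatorname{ex}_{\mathcal B}(G(x_i))=o(n).$$

*Proof.* Let $P$ be the law of $G(x)$, and let $Q$ be the Erdős–Rényi law with edge probability $1/n$. By diffuseness, their Kullback–Leibler divergence satisfies
$$D(P\|Q)\le-\operatorname{Ent}(G(x))+\mathbb E|G(x)|\log n+n=o(n\log n).$$
We use the variational inequality
$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f.\tag{5}$$

Under $Q$, the expected number of cycles is at most $\sum_{l=3}^n1/(2l)\le\log n$. The expected number of families of $j$ disjoint cycles is then at most $(\log n)^j/j!$. Therefore
$$\mathbb E_Qn^{\operatorname{cyc}(G)}\le\sum_{j\le n}\frac{(n\log n)^j}{j!}\le(e\log n)^n .$$
The first claim follows from (5) with $f=\operatorname{cyc}(G)\log n$.

Next define
$$V_{\mathcal B}(G)=\max_{\gamma\in\mathcal B,\,t,\,U}\Big(\sum_{e\in G[U]}\gamma(te)-|U|\Big).$$
The expression in parentheses depends on $t$ only through its restriction to $U$, for which there are at most $n^{|U|}$ choices. For fixed $\gamma$, $U$ and restriction, the independence of the edges gives
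$$\mathbb E_Q\,n^{\sum_{e\in G[U]}\gamma(te)}\le\prod_{e\subset U}\big(1+n^{\gamma(te)-1}\big)\le\exp\Big(\frac1n\sum_en^{\gamma(e)}\Big)\le e^{Cn\omega}.$$
The factor $n^{-|U|}$ cancels the number of restrictions, so
$$\mathbb E_Qn^{V_{\mathcal B}}\le|\mathcal B|\,2^ne^{Cn\omega}\le e^{C'n\omega}.$$

Apply (5) to the product laws $P^k$ and $Q^k$, with $f=(\log n)\max_{\mathcal B}\sum_iV_{\mathcal B}(G_i)$. We get
$$\mathbb Ef\le kD(P\|Q)+\log|\mathcal L|+C'kn\omega=o(kn\log n).$$
By (3), $\operatorname{ex}_{\mathcal B}\le V_{\mathcal B}+\operatorname{cyc}$, and the second claim follows. □

*Proof of Theorem 4(b).* Choose $L$ and $\delta$ from Lemma 10 with tolerance $\varepsilon/4$. Put $\eta=\varepsilon/4$, fix $a\ge2/\varepsilon$, and take the library of Lemma 11. Given $\tau$, let $\mathcal B$ and $\gamma_1,\dots,\gamma_k$ be the book and codes for the sample $(x_i')$.

By (2), there is $c_i\in\mathcal P(x_i)$ that lies below $\gamma_i\circ t_i$ on $G(x_i)$, with total difference at most $\operatorname{ex}_{\mathcal B}(G(x_i))$. The difference exceeds $1/a$ on at most $a\operatorname{ex}_{\mathcal B}(G(x_i))$ edges, and each edge has energy at most $L$ in $x_i'$. Consequently, for $j=1,\dots,a$,
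$$S'_\tau(m(j/a))\le\Psi_{\mathbf c}\Big(\frac{j-1}a\Big)+La\operatorname{avg}\operatorname{ex}_{\mathcal B}(G(x_i))+2\eta n .$$
By Lemma 12, whp the middle term is at most $\varepsilon n/4$ for all books at once. Together with Lemma 10, this gives
$$S_\tau(m(j/a))\le\Psi_{\mathbf c}\Big(\frac{j-1}a\Big)+\varepsilon n .$$

For $\theta\ge1/a$, take $j=\lfloor a\theta\rfloor$. Then $m(\theta)\le m(j/a)$ and $(j-1)/a\ge\theta-\varepsilon$, which proves the claim. For $\theta<1/a$ we have $\Psi_{\mathbf c}(\theta-\varepsilon)=\operatorname{avg}\|x_i\|^2$, and there is nothing to prove. □

### Proof of Theorem 6

*The variance.* Since $S_\tau(0)\le S_\tau(m(\theta))$, Corollary 5 gives $\sigma^2\ge\operatorname{avg}\|x_i\|^2-\bar\Phi-o_P(n)$. By Lemma 10, it suffices to prove the reverse inequality for the $x_i'$. Their law is homogeneous, because a ball in $x'$ is a function of a slightly larger ball in $x$.

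Apply Lemma 2 to $G(x')$ with its weights $w_e$. Let $z$ be the restriction of $x'$ to $F$ and the diagonal. Then
$$\mathbb E\|z\|^2\ge\mathbb E\Phi(x')-L(3/4)^hn .$$
The components of $z$ belong to a finite set of isomorphism types $\kappa$, and the number of type $\kappa$ is
$$n_\kappa=\frac1{|\kappa|}\sum_v1\{\text{the component of }v\text{ has type }\kappa\}.$$
Given $x'$, each summand is independent of all but boundedly many others, so the conditional variance of $n_\kappa$ is $O(n)$. Its conditional mean is a sum over nodes of a bounded local function. Homogeneity therefore yields $\mathbb E|n_\kappa-\mathbb En_\kappa|=o(n)$.

Let $\mu_0$ consist of $\lfloor\mathbb En_\kappa\rfloor$ disjoint copies of each type $\kappa$, padded with null nodes. They fit because $\sum_\kappa|\kappa|\,\mathbb En_\kappa=n$. Matching components of equal type gives $\mathbb E\,d([z],[\mu_0])^2=o(n)$. Since $\|x'-z\|^2=\|x'\|^2-\|z\|^2\le Ln$, we obtain
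$$\mathbb E\,d([x'],[\mu_0])^2\le\mathbb E\big(\|x'\|^2-\Phi(x')\big)+L(3/4)^hn+o(n).$$
All these random variables are bounded by $Cn$, so their sample averages differ from their means by $o_P(n)$. As $h$ is arbitrary, the formula for $\sigma^2$ follows.

*The mean.* Fix $\varepsilon>0$. Let $\mu$ represent a Fréchet mean, and let the $t_ix_i$ be in optimal position with respect to it. Then $\mu=\operatorname{avg}t_ix_i$, so $\|\mu\|^2\le Bn$ whp. By the first part and the estimates in the proof of Lemma 10, we can choose $L$ and $\delta$ so that whp
$$\operatorname{avg}\|t_ix_i'-\mu\|^2\le\operatorname{avg}\big(\|x_i'\|^2-\Phi(x_i')\big)+\varepsilon n.\tag{6}$$

Choose $\beta>0$ with $\beta\sqrt p\,(L+1)\le\varepsilon$. Let $H$ be the set of pairs on which some coordinate of $\mu$ exceeds $\beta$ in absolute value, so that $|H|\le Bn/\beta^2$. The books $\{1_H\}$, over all graphs $H$ with at most this many edges, form a library.

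Let $F_i$ be a spanning forest of $H\cap G(t_ix_i')$, and let $g_i$ be the number of edges that it omits. Then $g_i\le\operatorname{ex}_{\{1_H\}}(G(x_i))$. Lemma 12 gives $\operatorname{avg}g_i=o_P(n)$, uniformly in the choice of $\mu$.

Let $y_i$ be the restriction of $t_ix_i'$ to $F_i$ and the diagonal, and put $v_i=t_ix_i'-y_i$. Since $v_i\perp y_i$,
$$\|t_ix_i'-\mu\|^2=\|y_i-\mu\|^2+\|v_i\|^2-2\langle v_i,\mu\rangle .$$
Here $\|v_i\|^2\ge\|x_i'\|^2-\Phi(x_i')$. Splitting the inner product into the pairs outside $H$ and the omitted edges gives
$$\langle v_i,\mu\rangle\le\beta\|x_i'\|_1+\sqrt{Lg_i}\,\|\mu\| .$$
Averaging and using (6), we find $\operatorname{avg}\|y_i-\mu\|^2\le3\varepsilon n+o_P(n)$. Some $y_i$ satisfies the same bound, and its skeleton is a forest. □

### Proof of Theorem 9

Fix $\varepsilon>0$ and take $\delta=1$, so that $x'$ is a subgraph of $x$. By sparsity and the Cauchy–Schwarz inequality, we can choose $L$ so that, for large $n$,
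$$\mathbb E|G(x)\setminus G(x')|\le\varepsilon n,\qquad\mathbb E\sup_{\tau,m}|R_\tau(m)-R'_\tau(m)|\le\varepsilon n .$$
Take the library $\mathcal L$ of Lemma 11 with $\eta=\varepsilon$ and $a\ge L/\varepsilon$. For a book $\mathcal B$, define
$$\operatorname{len}_{\mathcal B}[x]=\min_{\gamma\in\mathcal B,\,t\in T}\sum_{e\in G(tx)}(1-\gamma(e)).$$
Summing over all unlabeled simple graphs, we get
$$\sum_{[x]}n^{-\operatorname{len}_{\mathcal B}[x]}\le\sum_{\gamma\in\mathcal B}\prod_e\big(1+n^{\gamma(e)-1}\big)\le e^{Cn\omega}.$$

Gibbs' inequality states that $\operatorname{Ent}(Y)\le\mathbb Ef(Y)+\log\sum_ye^{-f(y)}$. Apply it to $Y=([x_1],\dots,[x_k])$ and $f=(\log n)\min_{\mathcal B}\sum_i\operatorname{len}_{\mathcal B}[x_i]$. The logarithmic term is at most $\log|\mathcal L|+Ckn\omega=o(kn\log n)$. Hence
$$\mathbb E\min_{\mathcal B}\operatorname{avg}\operatorname{len}_{\mathcal B}[x_i]\ge\frac{\operatorname{Ent}([x])}{\log n}-o(n).\tag{7}$$

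Every edge has energy $2$. So, for any $\tau$, Lemma 11 provides a book $\mathcal B$ and codes $\gamma_i\in\mathcal B$ with
$$R'_\tau(m(j/a))\ge2\operatorname{avg}\big|\{e\in G(t_ix_i'):\gamma_i(e)<j/a\}\big|-2\varepsilon n .$$
The function $\theta\mapsto R'_\tau(m(\theta))$ is nondecreasing and bounded by $Ln$. Also $\frac1a\sum_{j=1}^a1\{\gamma<j/a\}\ge1-\gamma$. Therefore
$$\int_0^1R'_\tau(m(\theta))\,d\theta\ge\frac1a\sum_{j=1}^aR'_\tau(m(j/a))-\varepsilon n\ge2\operatorname{avg}\operatorname{len}_{\mathcal B}[x_i']-3\varepsilon n .$$

Finally, $\operatorname{len}_{\mathcal B}[x]\le\operatorname{len}_{\mathcal B}[x']+|G(x)\setminus G(x')|$. Minimizing over $\tau$, taking expectations and applying (7) gives
$$\mathbb E\min_\tau\int_0^1R_\tau(m(\theta))\,d\theta\ge\frac{2\operatorname{Ent}([x])}{\log n}-6\varepsilon n-o(n).$$
Since $\varepsilon$ is arbitrary, the theorem follows. □
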